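\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\rk}{\mathrm{rk}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Generalized Weighted Path Orders beyond Simplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized weighted path order of Saito and Hirokawa yields reduction
orders and reduction pairs when its first reduction triple is simple.  For
finite signatures, we extend both constructions conservatively beyond this
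hypothesis.  For reduction orders it suffices that the union of the triple's
strict order and the proper subterm relation is well-founded, a condition that
characterizes well-foundedness of our path relation.  For reduction pairs, no
condition remains on the positions that are compared lexicographically, and a
condition weaker than simplicity suffices on the positions used in the subterm
case.  The new pairs solve ordering constraints that the earlier pairs cannot
solve with any triples of height below $\omega^\omega$.
\end{abstract}

\section{Introduction}

We extend the generalized weighted path order (GWPO) of Saito and
Hirokawa~\cite{SH26a,SH26c}, which unifies the weighted path order
(WPO)~\cite{YKS15} and the monotonic semantic path order
(MSPO)~\cite{BFR00}.  The GWPO compares terms by a reduction triple $A$, and
breaks ties by a second triple $B$ and by recursion on arguments.  Its two
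soundness theorems~\cite[Theorems~2 and~9]{SH26a} assume that $A$ is
\emph{simple}: a term is weakly above every argument that the recursion
visits.  Already for the WPO this assumption cannot just be
deleted~\cite[Example~3.19]{SH26c}.  It can be bypassed by passing to the
semantic path order (SPO)~\cite{KL80,SH23,SH26a}, but then a strict decrease in
$A$ no longer settles a comparison.

In this note a strict decrease in $A$ always settles a comparison, and we modify
the recursion instead.  Under the hypotheses of~\cite{SH26a} our constructions
give back the GWPO.  For finite signatures we prove the following.
\begin{itemize}
\item
We obtain a reduction order whenever the union of the strict order of $A$ and the
proper subterm relation is well-founded.  This condition is necessary and
sufficient for well-foundedness of the underlying path relation
(Theorem~\ref{thm:order}).
\item
We obtain reduction pairs in which \emph{arbitrary} positions are compared
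lexicographically.  Only the positions used in the subterm case are restricted,
by a condition weaker than simplicity (Theorem~\ref{thm:pair}).  That condition
is also necessary for weakly monotone algebras on well-founded partial orders
that are generated by ground terms (Theorem~\ref{thm:exact}).
\item
A max/plus interpretation and a precedence now solve constraints that no GWPO
or SPO pair solves with triples of height below $\omega^\omega$.  Such triples
include polynomial interpretations and matrix interpretations of any dimension
over $\NN$.  Combining the earlier pairs lexicographically by the criterion
of~\cite{SH26b} does not help (Theorem~\ref{thm:sep}).
\end{itemize}
Some restriction on triples is unavoidable when termination proving power is
compared, since MSPOs over arbitrary triples already characterize
termination~\cite{BFR00}.

\section{Reduction Orders}
\label{sec:ro}

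Throughout, the signature is finite, $\TT$ is the set of terms, $|t|$ is the size
of $t$, and $s \rhd t$ means that $t$ is a proper subterm of $s$.  A relation is
\emph{stable} if it is closed under substitutions, and it has the \emph{subterm
property} if it contains $\rhd$.  A \emph{rewrite preorder} is a stable preorder
closed under contexts, and a \emph{reduction order} is a stable well-founded
order closed under contexts.  An \emph{order pair}
$({\sqsupseteq},{\sqsupset})$ consists of a preorder and a strict order that are
compatible, that is,
${\sqsupseteq}\cdot{\sqsupset}\cdot{\sqsupseteq} \subseteq {\sqsupset}$.

A \emph{reduction triple} $({\ge},{\sqsupseteq},{\sqsupset})$ consists of a
rewrite preorder and an order pair of stable relations such that $\sqsupset$ is
well-founded and \emph{harmony} holds: $s \ge t$ implies
$f(\dots,s,\dots) \sqsupseteq f(\dots,t,\dots)$.  The components of a triple $A$
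carry the subscript $A$.  We call $({\ge},{>})$ a \emph{reduction pair} if
$({\ge},{\ge},{>})$ is a reduction triple, and \emph{normal} if
${>} \subseteq {\ge}$.  Every weakly monotone well-founded algebra $\Alg$ induces
the triple $({\ge_\Alg},{\ge_\Alg},{>_\Alg})$.  A precedence induces a triple
with first component $\TT\times\TT$ whose order pair compares root symbols.  The
\emph{trivial} triple is $(\TT\times\TT,\TT\times\TT,\varnothing)$.  For the
triples $A$ and $B$ that parameterize a path order we assume
${\sqsupset} \subseteq {\sqsupseteq}$.  This loses nothing, as replacing
$\sqsupseteq$ by ${\sqsupseteq}\cup{\sqsupset}$ changes none of the path orders
below.

The lexicographic extension of a pair $({\succcurlyeq},{\succ})$ of relations is
defined as follows.  We have
$[a_1,\dots,a_m] \succcurlyeq^\lex [b_1,\dots,b_n]$ if $n = 0$, or if $m,n>0$ and
either $a_1 \succ b_1$, or $a_1 \succcurlyeq b_1$ and the tails are related by
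$\succcurlyeq^\lex$.  The relation $\succ^\lex$ follows the same recursion with
the base case $m > n = 0$.  For a single relation $>$ we extend $({=},{>})$.  The
next fact is standard.

\begin{lemma}
\label{lem:lex}
If no sequence of $\succcurlyeq$-steps and $\succ$-steps contains infinitely many
$\succ$-steps, then $\succ^\lex$ is well-founded on lists of length at most $N$,
for every $N$.
\end{lemma}
\begin{proof}
We use induction on $N$.  In an infinite descending sequence all lists are
non-empty, and the heads form a sequence of $\succcurlyeq$-steps and
$\succ$-steps.  Eventually no step is decided at the head, so the tails descend
forever.
\end{proof}

Our first order arises from the GWPO by moving one test.

\begin{definition}
\label{def:order}
Let $A$ and $B$ be reduction triples.  The \emph{relaxed GWPO} $>_\m{R}$ is
defined as follows: $s >_\m{R} t$ if
\begin{enumerate}[1.]
\item $s \sqsupset_A t$, or
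\item $s = f(s_1,\dots,s_m)$ and one of the following holds.
  \begin{enumerate}[a.]
  \item $s_i = t$ or $s_i >_\m{R} t$ for some $i$.
  \item $t = g(t_1,\dots,t_n)$, $s \sqsupseteq_A t$, $s >_\m{R} t_j$ for all $j$, and
    \begin{enumerate}[i.]
    \item $s \sqsupset_B t$, or
    \item $s \sqsupseteq_B t$ and $[s_1,\dots,s_m] >_\m{R}^\lex [t_1,\dots,t_n]$.
    \end{enumerate}
  \end{enumerate}
\end{enumerate}
Its monotonic version $>_\m{MR}$ is the transitive closure of
${\ge_A}\cap{\ge_B}\cap{>_\m{R}}$.
\end{definition}

The GWPO $>_\m{G}$ of~\cite[Definition~1]{SH26a} demands $s \sqsupseteq_A t$ in
case~2a as well.  Theorem~2 there states that
${>_\m{MG}} = {\ge_A}\cap{\ge_B}\cap{>_\m{G}}$ is a reduction order if
$\sqsupseteq_A$ has the subterm property.  Intersecting with the rewrite
preorders is the device of Borralleras, Ferreira and Rubio~\cite{BFR00}.  We add
a transitive closure because $>_\m{R}$ need not be transitive.  For a termination
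proof it is enough to put the rules into the intersection.

\begin{theorem}
\label{thm:order}
Let $A$ and $B$ be reduction triples, and consider the condition
\[
{\sqsupset_A}\cup{\rhd} \text{ is well-founded.} \tag{W}
\]
\begin{enumerate}[(1)]
\item
The relation $>_\m{R}$ is well-founded if and only if \textup{(W)} holds.  In
that case $>_\m{MR}$ is a reduction order.
\item
If $\sqsupseteq_A$ has the subterm property, then \textup{(W)} holds,
${>_\m{R}} = {>_\m{G}}$, and ${>_\m{MR}} = {>_\m{MG}}$.
\item
If $A = ({\ge},{\ge},{>})$ for a normal reduction pair, then \textup{(W)} holds
if and only if $>$ is contained in some reduction order.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Condition (W) is necessary because $>_\m{R}$ contains $\sqsupset_A$ and
$\rhd$.  For sufficiency we use the familiar minimal counterexample argument,
cf.~\cite{AG00,Der04}.  Call a term \emph{minimal} if it is non-terminating with
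respect to $>_\m{R}$ while all its arguments are terminating.  Every
non-terminating term has a minimal subterm.

Given a minimal term $s$, choose a non-terminating $t$ of least size with
$s >_\m{R} t$.  Case~2a is impossible, as the arguments of $s$ terminate.  In
case~1, let $s'$ be a minimal subterm of $t$.  In case~2b all $t_j$ terminate by
the choice of $t$, so $s' = t$ is minimal and $s \sqsupseteq_A s'$.  Thus, if
$>_\m{R}$ is not well-founded, iterating $s \mapsto s'$ gives an infinite
sequence of minimal terms.  If case~1 occurs infinitely often, then
${\sqsupseteq_A}\cdot{\sqsupset_A} \subseteq {\sqsupset_A}$ absorbs the other
steps, contradicting (W).  So eventually only case~2b occurs.  Since
$\sqsupset_B$ is well-founded and compatible with $\sqsupseteq_B$, eventually
only case~2b(ii) occurs.  The argument lists then descend forever.  They consist
of terminating terms, so this contradicts Lemma~\ref{lem:lex}.

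Stability of $>_\m{R}$ follows by induction, as every case is preserved under
substitution.  Now let $(s,t) \in {\ge_A}\cap{\ge_B}\cap{>_\m{R}}$,
$u = f(\dots,s,\dots)$ and $v = f(\dots,t,\dots)$.  Then $u \ge_A v$ and
$u \ge_B v$, and harmony gives $u \sqsupseteq_A v$ and $u \sqsupseteq_B v$.  By
case~2a the term $u$ is above every argument of $v$, so $u >_\m{R} v$ by
case~2b(ii).  Hence the intersection is stable, closed under contexts and
well-founded, and its transitive closure is a reduction order.

(2) An infinite $({\sqsupset_A}\cup{\rhd})$-sequence has infinitely many
$\sqsupset_A$-steps, which is impossible if
${\rhd} \subseteq {\sqsupseteq_A}$.  This inclusion also gives
${>_\m{R}} \subseteq {\sqsupseteq_A}$ by induction.  So the additional test in
case~2a always succeeds, and ${>_\m{R}} = {>_\m{G}}$.  Finally, $>_\m{MG}$ is
transitive by~\cite[Theorem~2]{SH26a}.

(3) If (W) holds, then $>$ is contained in the reduction order $>_\m{MR}$
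obtained with the trivial triple $B$.  Conversely, a reduction order $\succ$
satisfies ${\rhd}\cdot{\succ} \subseteq {\succ}\cdot{\rhd}$, so
${\succ}\cup{\rhd}$ is well-founded.
\end{proof}

\begin{example}
Consider the term rewrite system (TRS)
\begin{align*}
\m{f}(\m{f}(x)) &\to \m{f}(\m{g}(\m{f}(x))) &
\m{g}(\m{h}(x)) &\to \m{h}(\m{h}(\m{g}(x)))
\end{align*}
Order $\NN^2$ componentwise, where $>$ requires a strict decrease in both
components.  Let $\m{f}_\Alg(x_1,x_2) = (x_2,x_2+1)$ and
$\m{g}_\Alg(x_1,x_2) = (x_1,x_1)$, and let $\m{h}_\Alg$ be the identity.  This
algebra is not simple.  It does not become simple if vectors are compared by a
non-zero form $w_1x_1+w_2x_2$ with $w_1,w_2 \ge 0$, since $\m{f}$ forces
$w_1 = 0$ and $\m{g}$ forces $w_2 = 0$.  However, $>_\Alg$ is a reduction order,
so (W) holds.

Take the precedence $\m{g} \succ \m{h}$.  The first rule is oriented by case~1,
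as $(x_2+1,x_2+2) > (x_2,x_2+1)$.  The two sides of the second rule have the same
value.  Case~2a gives $\m{g}(\m{h}(x)) >_\m{R} x$, which fails for $>_\m{G}$.
Case~2b(ii) then gives $\m{g}(\m{h}(x)) >_\m{R} \m{g}(x)$, and two uses of
case~2b(i) orient the rule.  Hence the TRS is terminating.
\end{example}

Theorem~\ref{thm:order} also covers triples that cannot be enlarged to one with
the subterm property.

\begin{example}
Let $\ge_A$ be the rewrite preorder generated by $\m{a} \to \m{f}(\m{b})$, let
$\sqsupseteq_A$ be the least preorder containing $\ge_A$ and
$(\m{b},\m{g}(\m{a}))$, and let ${\sqsupset_A} = \{(\m{a},\m{f}(\m{b}))\}$.  In
$\sqsupseteq_A$ no other term is above $\m{a}$ or below $\m{f}(\m{b})$, so $A$ is
a reduction triple.  It satisfies (W), because a $\sqsupset_A$-step can only be
followed by $\m{f}(\m{b}) \rhd \m{b}$.  An extension with the subterm property
would contain the cycle
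$\m{a} \sqsupset \m{f}(\m{b}) \sqsupseteq \m{b} \sqsupseteq \m{g}(\m{a})
\sqsupseteq \m{a}$.
\end{example}

\section{Reduction Pairs}
\label{sec:rp}

By the dependency pair method~\cite{AG00}, a TRS $\RR$ terminates if some
reduction pair satisfies $\RR \subseteq {\ge}$ and
$\m{DP}(\RR) \subseteq {>}$, where $\m{DP}(\RR)$ denotes the dependency pairs of
$\RR$.  Here $>$ need not be closed under contexts, and this lets us go
beyond (W).

A \emph{partial status}~\cite{YKS15} $\pi$ assigns to every symbol $f$ an
increasing list $\pi(f)$ of its argument positions.  For
$t = f(t_1,\dots,t_m)$ we write $\pi(t)$ for the list of the $t_i$ with
$i \in \pi(f)$.  For a variable this list is empty.  A triple $A$ is \emph{simple
with respect to} $\pi$ if $t \sqsupseteq_A t'$ for all terms $t$ and
$t' \in \pi(t)$.

In the GWPO a single status selects both the arguments that are compared
lexicographically and those that are treated as subterms.  We use a status $\pi$
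for the first purpose and a status $\rho$ for the second.  Unrestricted recursion
into positions outside $\rho$ is not well-founded (Example~\ref{ex:limits}), so
we limit it by an index.

\begin{definition}
\label{def:pair}
Let $\pi$ and $\rho$ be partial statuses and $A$ and $B$ reduction triples.  Put
$({\ge_{-1}},{>_{-1}}) = ({\sqsupseteq_A},{\sqsupset_A})$.  For $n \in \NN$ the
\emph{split GWPO} $({\ge_n},{>_n})$ is defined by recursion on $n$ and
$|s|+|t|$: $s \ge_n t$ if
\begin{enumerate}[1.]
\item $s \sqsupset_A t$, or
\item $s \sqsupseteq_A t$ and one of the following holds.
  \begin{enumerate}[a.]
  \item $s' \ge_n t$ for some $s' \in \rho(s)$.
  \item Neither $s$ nor $t$ is a variable; every $t' \in \rho(t)$ satisfies
  $s >_n t'$, or $s' \ge_n t'$ for some $s' \in \rho(s)$; and
    \begin{enumerate}[i.]
    \item $s \sqsupset_B t$, or
    \item $s \sqsupseteq_B t$ and $\pi(s) \ge_{n,s}^\lex \pi(t)$.
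    \end{enumerate}
  \item $s$ and $t$ are the same variable.
  \end{enumerate}
\end{enumerate}
For $s >_n t$ we omit case~2c and use $>_{n,s}^\lex$ in case~2b(ii).  The
lexicographic extension is that of the following pair:
\begin{align*}
u \ge_{n,s} v &\iff u \ge_n v \text{ and } (s >_n v \text{ or } u \ge_{n-1} v)\\
u >_{n,s} v &\iff u >_n v \text{ and } (s >_n v \text{ or } u >_{n-1} v)
\end{align*}
The pair $({\ge_\infty},{>_\infty})$ is defined by the same cases, using the
lexicographic extension of $({\ge_\infty},{>_\infty})$ itself.  Finally,
${\ge_\m{M}} = {\ge_A}\cap{\ge_B}\cap{\ge_0}$.
\end{definition}

The GWPO $({\ge_\m{G}},{>_\m{G}})$ of~\cite[Definition~8]{SH26a} is obtained from
the definition of $({\ge_\infty},{>_\infty})$ by setting $\rho = \pi$ and
demanding $s >_\m{G} t'$ for all $t' \in \pi(t)$ in case~2b.  From now on
$>_\m{G}$ refers to this version.  Theorem~9 there states that
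$({\ge_\m{MG}},{>_\m{G}})$, with
${\ge_\m{MG}} = {\ge_A}\cap{\ge_B}\cap{\ge_\m{G}}$, is a reduction pair if $A$ is
simple with respect to $\pi$.  We call these the \emph{GWPO pairs}.  They include
the WPO pairs and, for trivial $A$, the SPO pairs of~\cite{SH26a}.

Several ingredients of Definition~\ref{def:pair} have precedents.  The subterm
relation and the comparison of arguments are separate parameters in abstract path
orders~\cite{Gou01,Der04} and in the abstract WPO~\cite{OKYS15}.  The disjunction
in case~2b is borrowed from the higher-order recursive path order~\cite{JR99}.
Buchholz~\cite{Buc95} used indexed approximations of path orders to bound
derivation lengths.

We say that $A$ is \emph{non-deflating with respect to} $\rho$ if there is a map
$\lambda$ from terms to a well-founded partially ordered set such that
\begin{itemize}
\item $s \sqsupseteq_A t$ implies $\lambda(s) \ge \lambda(t)$, and
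$s \sqsupset_A t$ implies $\lambda(s) > \lambda(t)$;
\item there are no $s$ and $s' \in \rho(s)$ with $\lambda(s') > \lambda(s)$.
\end{itemize}
So an argument may be incomparable with its parent.  Simplicity with respect to
$\rho$ implies this condition: take the ordinal rank
$\lambda(s) = \sup\{\lambda(t)+1 \mid s \sqsupset_A t\}$, which weakly decreases
along $\sqsupseteq_A$ by compatibility.

\begin{theorem}
\label{thm:pair}
Let $\pi$ and $\rho$ be partial statuses and $A$ and $B$ reduction triples.
\begin{enumerate}[(1)]
\item
If $A$ is non-deflating with respect to $\rho$, then $({\ge_\m{M}},{>_n})$ is a
reduction pair for every $n \in \NN$.
\item
Every finite subset of $>_\infty$ is contained in $>_n$ for some $n \in \NN$.
\item
If $\rho = \pi$ and $A$ is simple with respect to $\pi$, then
$({\ge_n},{>_n}) = ({\ge_\m{G}},{>_\m{G}})$ for all $n \in \NN\cup\{\infty\}$.
\end{enumerate}
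\end{theorem}

Note that part~(1) imposes no condition on $\pi$.  The proof rests on two lemmas.

\begin{lemma}
\label{lem:basic}
For every $n \in \NN$, the relation $\ge_n$ is a preorder, $\ge_n$ and $>_n$ are
stable and compatible, and ${>_n} \subseteq {\ge_n} \subseteq {\sqsupseteq_A}$.
\end{lemma}
\begin{proof}
The claims hold for the index $-1$, and we use induction on $n$.  We write $\ge$
and $>$ for $\ge_n$ and $>_n$.  The inclusions are immediate.  Reflexivity
follows by induction on terms from cases~2c and~2b(ii).  Stability follows by
induction on $|s|+|t|$: case~2c is covered by reflexivity, and the other cases
are preserved under substitution.

It remains to show that $s \ge t \ge u$ implies $s \ge u$, and $s > u$ if one of
the two steps is strict.  We use induction on $|s|+|t|+|u|$.  For a strict step
we consider the case that derives it as a strict step.  If one step uses case~1,
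then $s \sqsupset_A u$.  If one uses case~2c, the claim is trivial.  In the
remaining cases we have $s \sqsupseteq_A u$.
\begin{itemize}
\item
The first step uses case~2a, say $s' \ge t$ with $s' \in \rho(s)$.  Then
$s' \ge u$ by induction, and $s > u$ by case~2a.
\item
The first step uses case~2b and the second uses case~2a, say $t' \ge u$ with
$t' \in \rho(t)$.  If $s > t'$, then $s > u$ by induction.  Otherwise
$s' \ge t'$ for some $s' \in \rho(s)$.  Then $s' \ge u$ by induction, and $s > u$
by case~2a.
\item
Both steps use case~2b.  Let $u' \in \rho(u)$.  If $t > u'$, then $s > u'$ by
induction.  Otherwise $t' \ge u'$ for some $t' \in \rho(t)$.  We have $s > t'$ or
$s' \ge t'$ for some $s' \in \rho(s)$, so induction gives $s > u'$ or
$s' \ge u'$.  Thus the condition on $\rho(u)$ holds.  If one step uses~(i), then
$s \sqsupset_B u$ and so $s > u$.

Suppose that both steps use~(ii).  Let $a$, $b$, $c$ be arguments of $s$, $t$,
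$u$ with $a \ge_{n,s} b \ge_{n,t} c$.  We claim $a \ge_{n,s} c$, and
$a >_{n,s} c$ if one of these two comparisons is strict.  Induction gives
$a \ge c$, respectively $a > c$.  If $s > b$ or $t > c$, it also gives $s > c$.
Otherwise both comparisons hold at index $n-1$, a strict one strictly, and they
compose there.  This proves the claim.  By induction on the lists, the two
lexicographic comparisons now compose to $\pi(s) \ge_{n,s}^\lex \pi(u)$, which is
strict if one of them is.  So case~2b(ii) applies. \qedhere
\end{itemize}
\end{proof}

In the next proof we cannot expect all arguments of a minimal counterexample to
terminate.  We minimize $\lambda$ first and the size second, and we control only
the arguments that a comparison uses.

\begin{lemma}
\label{lem:wf}
If $A$ is non-deflating with respect to $\rho$, then $>_n$ is well-founded for
every $n \in \NN$.
\end{lemma}
\begin{proof}
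The relation $>_{-1}$ is well-founded, and we use induction on $n$.  Again we
write $\ge$ and $>$ for $\ge_n$ and $>_n$, and termination refers to $>$.  By
compatibility, if $u \ge v$ and $v$ is non-terminating, then so is $u$.

Suppose that non-terminating terms exist, and let $w$ be a minimal value of
$\lambda$ on them.  Call $s$ \emph{bad} if it is non-terminating and
$\lambda(s) = w$.  Call $s$ \emph{critical} if it is bad and no member of
$\rho(s)$ is bad.  A bad term of least size is critical.  For a critical term $s$
we have:
\[
\text{no } s' \in \rho(s) \text{ satisfies } s' \ge v \text{ for a bad term } v.
\tag{a}
\]
Indeed, such an $s'$ would be non-terminating with
$\lambda(s') \ge w = \lambda(s)$.  Since $\lambda(s') > \lambda(s)$ is excluded,
$s'$ would be bad.

Choose a non-terminating $t$ of least size with $s > t$.  By this choice,
\[
\text{every argument } v \text{ of } t \text{ with } s > v \text{ is terminating.}
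\tag{b}
\]
As $\lambda(t) \le w$ and $w$ is minimal, $t$ is bad.  Hence $s > t$ is not due
to case~1.  By~(a) it is not due to case~2a, so it is due to case~2b.  The
condition on $\rho(t)$ in that case, together with~(a) and~(b), shows that no
member of $\rho(t)$ is bad.  Thus $t$ is critical.

Iterating $s \mapsto t$ gives an infinite sequence of steps by case~2b, each
satisfying~(b).  Since $\sqsupset_B$ is well-founded and compatible with
$\sqsupseteq_B$, eventually all of them use~(ii).  Define
\begin{align*}
u \succcurlyeq v &\iff u \ge v \text{ and } (v \text{ is terminating or } u \ge_{n-1} v)\\
u \succ v &\iff u > v \text{ and } (v \text{ is terminating or } u >_{n-1} v)
\end{align*}
By~(b), each step that uses~(ii) satisfies $\pi(s) \succ^\lex \pi(t)$.  So
Lemma~\ref{lem:lex} yields a sequence of $\succcurlyeq$-steps and $\succ$-steps
with infinitely many $\succ$-steps.  It is a $\ge$-sequence with infinitely many
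$>$-steps, so none of its terms is terminating.  Therefore it is a
$\ge_{n-1}$-sequence with infinitely many $>_{n-1}$-steps.  By compatibility this
contradicts the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
(1) First, ${\ge_0} \subseteq {\ge_n}$ and ${>_0} \subseteq {>_n}$, by induction
on $n$ and on the sizes of the terms.  Only case~2b(ii) with $n \ge 1$ needs
comment.  A comparison $u \ge_{0,s} v$ of arguments includes $u \ge_0 v$.  The
two induction hypotheses give $u \ge_n v$ and $u \ge_{n-1} v$, and hence
$u \ge_{n,s} v$.  Strict comparisons are treated alike.

By Lemmas~\ref{lem:basic} and~\ref{lem:wf}, it follows that $>_n$ is a stable
well-founded order compatible with the stable preorder $\ge_\m{M}$.  For closure
under contexts, let $s \ge_\m{M} t$, $u = f(\dots,s,\dots)$ and
$v = f(\dots,t,\dots)$.  Then $u \ge_A v$ and $u \ge_B v$, and harmony gives
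$u \sqsupseteq_A v$ and $u \sqsupseteq_B v$.  Corresponding arguments of $u$ and
$v$ are related by $\ge_0$, which gives the condition on $\rho(v)$.  Moreover
${\ge_{0,u}} = {\ge_0}$, because ${\ge_0} \subseteq {\ge_{-1}}$.  Hence
$u \ge_0 v$ by case~2b(ii).

(2) We show by induction on $|s|+|t|$ that $s \ge_\infty t$ implies $s \ge_n t$
for all large $n$, and likewise for the strict relations.  Each case has finitely
many recursive premises, and they all hold for large $n$.  In particular, a
premise $u \ge_\infty v$ of case~2b(ii) gives $u \ge_n v$ and $u \ge_{n-1} v$,
and so $u \ge_{n,s} v$, for all large $n$.  Strict premises are treated alike.

(3) We use induction on $|s|+|t|$.  Suppose that $s' \ge_n t'$ with
$s' \in \pi(s)$ in case~2b.  Then $s \sqsupseteq_A s' \sqsupseteq_A t'$, so
$s >_n t'$ by case~2a.  Thus the condition on $\rho(t)$ says that $s >_n t'$ for
all $t' \in \pi(t)$.  When it holds, the additional requirements in
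$\ge_{n,s}$ and $>_{n,s}$ are met for all entries of $\pi(t)$.  So the two
definitions agree.
\end{proof}

In particular, the parameters of the GWPO need no hypothesis any more.

\begin{corollary}
Let $\pi$ be any partial status and $A$ and $B$ any reduction triples.  Let
$\rho(f)$ list those $i \in \pi(f)$ for which
$f(t_1,\dots,t_m) \sqsupseteq_A t_i$ holds for all $t_1,\dots,t_m$.  Then
$({\ge_\m{M}},{>_n})$ is a reduction pair with
${\sqsupset_A} \subseteq {>_n}$ for every $n \in \NN$.  It is the GWPO pair if
$A$ is simple with respect to $\pi$.
\end{corollary}

For a finite TRS and a non-deflating triple the index need not be computed: it
suffices to check $\RR \subseteq {\ge_\m{M}}$ and
$\m{DP}(\RR) \subseteq {>_\infty}$.  All recursive calls in $s \ge_0 t$ and
$s >_\infty t$ compare a subterm of $s$ with a subterm of $t$, so
$O(|s|\,|t|)$ comparisons in $A$ and $B$ suffice.

\begin{example}
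\label{ex:trs}
Consider the TRS $\RR$:
\begin{align*}
\m{k}(\m{f}(\m{s}(x),y)) &\to \m{k}(\m{f}(x,\m{f}(\m{s}(x),y))) &
\m{k}(\m{f}(x,\m{s}(y))) &\to \m{k}(\m{f}(x,y))\\
\m{d}(\m{0}) &\to \m{0} &
\m{d}(\m{s}(x)) &\to \m{s}(\m{s}(\m{d}(x)))\\
\m{e}(\m{0}) &\to \m{s}(\m{0}) &
\m{e}(\m{s}(x)) &\to \m{d}(\m{e}(x))
\end{align*}
Its dependency pairs are the two $\m{k}$-rules with the root replaced by $\m{K}$,
together with $\m{D}(\m{s}(x)) \to \m{D}(x)$, $\m{E}(\m{s}(x)) \to \m{E}(x)$ and
$\m{E}(\m{s}(x)) \to \m{D}(\m{e}(x))$.  Let $A$ be trivial and let $B$ be the
precedence with $\m{E} \succ \m{D}$ and $\m{e} \succ \m{d} \succ \m{s}$.  Let
$\pi$ list all positions, except that $\pi(\m{k}) = [\,]$.  Let $\rho$ be $[1]$
on $\m{s}$, $\m{d}$ and $\m{e}$, and empty elsewhere.

The $\m{k}$-rules are in $\ge_0$ by case~2b(ii) with empty lists.  The other
rules are oriented as in the lexicographic path order.  From
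$\m{s}(x) >_\infty x$ and case~2b(ii) we get
\begin{align*}
\m{f}(\m{s}(x),y) &>_\infty \m{f}(x,\m{f}(\m{s}(x),y)) &
\m{f}(x,\m{s}(y)) &>_\infty \m{f}(x,y)
\end{align*}
The last dependency pair is in $>_\infty$ by case~2b(i), and the other four by
case~2b(ii).  Hence $\RR$ is terminating.
\end{example}

The different treatment of weak and strict constraints is needed.

\begin{example}
\label{ex:limits}
Let $A$ be trivial and $B$ the precedence $\m{a} \succ \m{f} \succ \m{c}$.  Let
$\pi$ list all positions, and let $\rho$ be $[1]$ on $\m{c}$ and empty elsewhere.
Then $\m{f}^k(\m{a}) >_\infty \m{f}^{k+1}(\m{a})$ for all $k$, so $>_\infty$ is
not well-founded.  Moreover, the rules $\m{a} \to \m{c}(\m{f}(\m{a}))$ and
$\m{f}(\m{c}(x)) \to \m{c}(\m{f}(x))$ are in $\ge_1$, and
$\m{F}(\m{c}(x)) >_1 \m{F}(x)$.  Since
$\m{F}(\m{f}^k(\m{a})) \to^* \m{F}(\m{c}(\m{f}^{k+1}(\m{a})))$ for all $k$, no
reduction pair satisfies these constraints.  So $\ge_0$ cannot be replaced by
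$\ge_1$ in $\ge_\m{M}$.
\end{example}

Next we show that for algebras the remaining hypothesis is forced by the subterm
case, whichever way the rest of the order is defined.

\begin{theorem}
\label{thm:exact}
Let $\Alg$ be a weakly monotone algebra whose carrier is partially ordered by
$\ge$, with well-founded strict part $>$.  Assume that every element is the value
of a ground term.  For a partial status $\rho$ the following are equivalent.
\begin{enumerate}[(1)]
\item
There are no $f$, $i \in \rho(f)$ and $a_1,\dots,a_m$ with
$a_i > f_\Alg(a_1,\dots,a_m)$.
\item
For $A = ({\ge_\Alg},{\ge_\Alg},{>_\Alg})$ and all $\pi$, $B$ and $n \in \NN$, the
pair $({\ge_\m{M}},{>_n})$ is a reduction pair.
\item
Some reduction pair $({\succsim},{\succ})$ satisfies
${>_\Alg} \subseteq {\succsim}$, and $s \succ s'$ whenever $s$ is ground and
$s' \in \rho(s)$ has the same value as $s$.
\end{enumerate}
The implication from \textup{(1)} to \textup{(2)} does not need the assumption on
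ground terms.
\end{theorem}
\begin{proof}
Given~(1), let $\lambda$ evaluate terms under a fixed assignment.  This shows
that $A$ is non-deflating, and (2) follows from Theorem~\ref{thm:pair}.
Given~(2), the pair $({\ge_\m{M}},{>_0})$ with trivial $B$ satisfies~(3), by
cases~1 and~2a.

Assume~(3) and suppose that (1) fails.  Then there are a ground context
$C = f(\dots,\Box,\dots)$ with the hole at a position in $\rho(f)$, and an element
$a$, such that $a > \varphi(a)$ for the interpretation $\varphi$ of $C$.  By weak
monotonicity $a > \varphi(a) \ge \varphi^2(a) \ge \cdots$, and this sequence
becomes constant.  So some $b$ satisfies $b > \varphi(b) = \varphi^2(b)$.  Let
$t$ be a ground term with value $b$.  Then $t \succsim C[t]$, and therefore
$C[t] \succsim C[C[t]] \succ C[t]$, a contradiction.
\end{proof}

On a totally ordered carrier, condition~(1) is weak simplicity with respect to
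$\rho$.  There the gain of Theorem~\ref{thm:pair} lies in the freedom of $\pi$
alone.  On partially ordered carriers the condition is strictly weaker.

\begin{example}
Order $\NN^2$ by the product order and its strict part.  Let
$\m{a}_\Alg = (0,2)$ and
\begin{align*}
\m{f}_\Alg(x_1,x_2) &= (x_1+\min\{x_2,1\},\,0) &
\m{g}_\Alg(x_1,x_2) &= (0,\,x_2+\min\{x_1,1\})
\end{align*}
Each of the two functions either fixes its argument or increases one component.
So condition~(1) holds for $\rho(\m{f}) = \rho(\m{g}) = [1]$.  Case~2a gives
$\m{f}(\m{f}(x)) >_0 \m{f}(x)$ and $\m{g}(\m{g}(x)) >_0 \m{g}(x)$, which are ties
in $\Alg$.  On the other hand, $\m{g}(\m{f}(\m{a}))$ has the value $(0,1)$, so
$\m{a} >_\Alg \m{g}(\m{f}(\m{a}))$.  Thus (W) fails, and no triple extending that
of $\Alg$ is simple with respect to $\rho$.
\end{example}

Finally, we compare the power of the new pairs with that of the existing ones.  A
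\emph{ranking} of a reduction triple is a map $\rk$ from terms to ordinals that
decreases weakly along $\sqsupseteq$ and strictly along $\sqsupset$.  The triple
has \emph{height below $\omega^\omega$} if it has a ranking with all values below
$\omega^d$ for some $d \in \NN$.  This holds for precedences.  It also holds for
all weakly monotone algebras on $\NN^d$, ordered componentwise or
lexicographically, with or without marked root symbols: evaluate under a fixed
assignment and read the vector as an ordinal.  So polynomial, max/plus, matrix
and echelon-form matrix interpretations~\cite{SH26b} over $\NN$ are covered.  The
class is closed under lexicographic combination of triples, by the ranking
$\omega^e\cdot\rk_A+\rk_B$, where $\omega^e$ bounds $\rk_B$.  In particular, it
contains all triples used in the experiments of~\cite{SH26a}.

Reduction pairs can be combined as well.  The \emph{lexicographic combination} of
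$({\succsim_1},{\succ_1})$ and $({\succsim_2},{\succ_2})$ has the weak part
${\succ_1}\cup({\succsim_1}\cap{\succsim_2})$ and the strict part
${\succ_1}\cup({\succsim_1}\cap{\succ_2})$.  The two pairs are \emph{combinable}
if the first is normal and each argument position of each symbol is
\begin{itemize}
\item \emph{$\succ_1$-monotone}: $u \succ_1 v$ implies
$f(\dots,u,\dots) \succ_1 f(\dots,v,\dots)$, or
\item \emph{$\succsim_2$-invariant}:
$f(\dots,u,\dots) \succsim_2 f(\dots,v,\dots)$ for all terms.
\end{itemize}
In that case the combination is a reduction pair~\cite[Theorem~10]{SH26b}.  Let
$\mathcal{C}$ be the least class that is closed under such combinations and
contains
\begin{itemize}
\item the reduction pairs $({\ge},{>})$ for which $({\ge},{\ge},{>})$ has height
below $\omega^\omega$, and
\item the GWPO pairs induced by triples of height below $\omega^\omega$.
\end{itemize}
Put $t_0 = \m{g}(\m{h}(\m{s}(\m{0}),\m{s}(\m{0}),\m{a}))$, and let $\mathcal{S}$
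be the following TRS:
\begin{align*}
1\colon\ \m{g}(x) &\to \m{g}(\m{s}(x)) &
4\colon\ \m{h}(\m{0},y,z) &\to \m{s}(z)\\
2\colon\ \m{g}(x) &\to x &
5\colon\ \m{h}(\m{s}(x),\m{s}(y),z) &\to \m{h}(x,\m{g}(\m{0}),\m{h}(\m{s}(x),y,z))\\
3\colon\ \m{s}(x) &\to x &
6\colon\ \m{a} &\to \m{f}(t_0)
\end{align*}

\begin{theorem}
\label{thm:sep}
The constraints $\mathcal{S} \subseteq {\ge}$ and
$\m{F}(\m{f}(\m{s}(x))) > \m{F}(\m{f}(x))$ are satisfied by a reduction pair of
Theorem~\ref{thm:pair} induced by a max/plus interpretation and a precedence.
They are satisfied by no pair in $\mathcal{C}$.
\end{theorem}
\begin{proof}
Let $A$ be induced by the algebra on $\NN$ with
\begin{gather*}
\m{0}_\Alg = \m{f}_\Alg(x) = \m{F}_\Alg(x) = 0 \qquad
\m{a}_\Alg = 1 \qquad
\m{s}_\Alg(x) = x\\
\m{g}_\Alg(x) = x+1 \qquad
\m{h}_\Alg(x,y,z) = \max\{1,x,y,z\}
\end{gather*}
and let $B$ be the precedence with $\m{h} \succ \m{g}$ and $\m{h} \succ \m{s}$.
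Let $\pi$ list all positions, except that $\pi(\m{g}) = [\,]$.  Let $\rho$ list
all positions of $\m{s}$ and $\m{h}$, and no others.  Then $A$ is simple with
respect to $\rho$, and $\mathcal{S} \subseteq {\ge_A}\cap{\ge_B}$.

All rules are in $\ge_0$: rules~2 and~6 by case~1, rule~3 by case~2a, rule~4 by
case~2b(i), and rule~1 by case~2b(ii).  The left-hand side $\ell$ of rule~5
satisfies $\ell >_0 x$ and $\ell >_0 y$ by case~2a, $\ell >_0 \m{g}(\m{0})$ by
case~2b(i), and $\ell >_0 \m{h}(\m{s}(x),y,z)$ by case~2b(ii).  So rule~5 is in
$\ge_0$ by case~2b(ii).  The strict constraint holds for $>_\infty$, by
$\m{s}(x) >_\infty x$ and two uses of case~2b(ii).  Theorem~\ref{thm:pair} gives
the first claim.

For the second claim we make two observations.  First, with
$u_0 = \m{h}(\m{s}(\m{0}),\m{s}(\m{0}),\m{a})$ and
$u_1 = \m{h}(\m{s}(\m{0}),\m{0},\m{a})$, the sequence
\[
t_0 \to \m{g}(\m{s}(u_0)) \to \m{s}(u_0) \to u_0
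\to \m{h}(\m{0},\m{g}(\m{0}),u_1) \to \m{s}(u_1) \to^* \m{a}
\tag{c}
\]
uses each of the rules~1--5 at the root.

Second, let $({\ge},{\sqsupseteq},{\sqsupset})$ be a triple of height below
$\omega^\omega$ with $\mathcal{S} \subseteq {\ge}$.  We claim:
\[
C[\m{s}(x)] \sqsupset C[x] \text{ holds neither for } C = \m{f}(\Box)
\text{ nor for } C = \m{F}(\m{f}(\Box)).
\tag{d}
\]
Suppose that it holds for one of them.  Take a ranking with values below
$\omega^d$, and put $o(u) = \rk(C[u])$.  Stability gives
$o(\m{s}(u)) \ge o(u)+1$.  By harmony, $u \to_\mathcal{S}^* v$ implies
$o(u) \ge o(v)$.  Let $H_k(u) = \m{h}(\m{s}^k(\m{0}),\m{g}(\m{0}),u)$.  Then
$H_0(u) \to \m{s}(u)$, and for every $m$ we have
\[
H_{k+1}(u) \to^* \m{h}(\m{s}^{k+1}(\m{0}),\m{s}^m(\m{0}),u)
\to^* H_k^m(\m{h}(\m{s}^{k+1}(\m{0}),\m{0},u)) \to^* H_k^m(u).
\]
By induction on $k$ we obtain $o(H_k(u)) \ge o(u)+\omega^k$ for all $u$.  Indeed,
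the induction hypothesis gives $o(H_{k+1}(u)) \ge o(u)+\omega^k\cdot m$ for all
$m$.  For $k = d$ this is a contradiction, which proves~(d).

We now use induction on the construction of $\mathcal{C}$.  Pairs of the first
kind are excluded by~(d).

Suppose that a GWPO pair of the second kind satisfies the constraints.  Then (d)
applies to both $A$ and $B$.  If $\pi(\m{f}) = [1]$, then
$\m{a} \ge_\m{MG} \m{f}(t_0) >_\m{G} t_0 \ge_\m{MG} \m{a}$ by~(c), which is
impossible.  So $\pi(\m{f}) = [\,]$.  For any unary symbol $\m{F}$ we have:
\[
\text{if } (\m{F}(p),\m{F}(q)) \in {>_\m{G}} \setminus
({\sqsupset_A}\cup{\sqsupset_B}), \text{ then } p >_\m{G} q.
\tag{e}
\]
Indeed, only cases~2a and~2b(ii) remain, and both need $\pi(\m{F}) = [1]$.  The
latter gives $p >_\m{G} q$ directly.  The former gives
$p \ge_\m{G} \m{F}(q) >_\m{G} q$, and these relations are compatible by
Lemma~\ref{lem:basic} and Theorem~\ref{thm:pair}(3).  By~(d) and~(e) we get
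$\m{f}(\m{s}(x)) >_\m{G} \m{f}(x)$.  As $\pi(\m{f})$ is empty, this can only be
due to $\sqsupset_A$ or $\sqsupset_B$, contradicting~(d).

Finally, suppose that the combination of combinable pairs
$({\succsim_1},{\succ_1})$ and $({\succsim_2},{\succ_2})$ satisfies the
constraints, while neither of the two pairs does.  Normality gives
$\mathcal{S} \subseteq {\succsim_1}$.  So the strict constraint fails for
$\succ_1$ and holds for $\succ_2$.  Hence the argument position of $\m{f}$ is not
$\succsim_2$-invariant, and it must be $\succ_1$-monotone.  Since the second pair
does not satisfy the constraints, some rule of $\mathcal{S}$ is outside
$\succsim_2$, and thus in $\succ_1$.  By~(c) and monotonicity, one of the two
steps in $\m{a} \succsim_1 \m{f}(t_0) \succsim_1 \m{f}(\m{a})$ is then strict.
Therefore
$\m{a} \succ_1 \m{f}(\m{a}) \succ_1 \m{f}(\m{f}(\m{a})) \succ_1 \cdots$, a
contradiction.
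\end{proof}

Theorem~\ref{thm:sep} has a single strict constraint, so removing strict
constraints one after another with pairs from $\mathcal{C}$ does not help either.
The TRS $\mathcal{S}$ is not terminating.  What the constraints establish is
termination of root steps with
$\m{F}(\m{f}(\m{s}(x))) \to \m{F}(\m{f}(x))$ relative to $\mathcal{S}$.  For
ordinary termination we have the following separation, against a smaller class of
triples.

\begin{example}[continued from Example~\ref{ex:trs}]
Let $A$ and $B$ be lexicographic combinations of finitely many triples, each with
an $\NN$-valued ranking bounded by an elementary function of the term size.
Precedences and polynomial, max/plus and componentwise ordered matrix
interpretations over $\NN$ have such rankings, also with marked root symbols.  We
show that no GWPO pair induced by $A$ and $B$ satisfies
$\RR \subseteq {\ge_\m{MG}}$ and $\m{DP}(\RR) \subseteq {>_\m{G}}$.

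Suppose that one does.  The rewrite preorder of a combination of triples is the
intersection of those of its components, so each of these contains $\RR$.  We
have $\m{e}^n(\m{0}) \to_\RR^* \m{s}^N(\m{0})$, where $N$ is not elementarily
bounded in $n$.  Let $\m{K}(p) \to \m{K}(q)$ be either of the two $\m{K}$-pairs.
If a component satisfied $p \sqsupset q$, then
$\m{f}(\m{s}^N(\m{0}),\m{s}^N(\m{0}))$ would start a $\sqsupset$-sequence of
length $N$.  By harmony, the term $\m{f}(\m{e}^n(\m{0}),\m{e}^n(\m{0}))$ of size
$2n+3$ would have rank at least $N$, which is impossible for suitable $n$.  The
same argument excludes $\m{K}(p) \sqsupset \m{K}(q)$.

By~(e), both pairs therefore satisfy $p >_\m{G} q$, through case~2a or~2b(ii).  In
the first pair $p$ is the second argument of $q$, so $2 \notin \pi(\m{f})$.  For
the second pair, either case then forces $x >_\m{G} x$, a contradiction.
\end{example}

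This last example concerns one reduction pair that orients all dependency pairs
at once, as does~\cite[Example~12]{SH26a}.  We have not implemented the new
orders, and we make no claim about their effect on the Termination Problem
Database.

\begin{thebibliography}{99}

\bibitem{AG00}
T.~Arts and J.~Giesl.
Termination of term rewriting using dependency pairs.
\emph{Theoretical Computer Science}, 236:133--178, 2000.

\bibitem{BFR00}
C.~Borralleras, M.~Ferreira, and A.~Rubio.
Complete monotonic semantic path orderings.
In \emph{Proc.\ 17th CADE}, LNCS 1831, pages 346--364, 2000.

\bibitem{Buc95}
W.~Buchholz.
Proof-theoretic analysis of termination proofs.
\emph{Annals of Pure and Applied Logic}, 75:57--65, 1995.

\bibitem{Der04}
N.~Dershowitz.
Termination by abstraction.
In \emph{Proc.\ 20th ICLP}, LNCS 3132, 2004.

\bibitem{Gou01}
J.~Goubault-Larrecq.
Well-founded recursive relations.
In \emph{Proc.\ 15th CSL}, LNCS 2142, 2001.

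\bibitem{JR99}
J.-P.~Jouannaud and A.~Rubio.
The higher-order recursive path ordering.
In \emph{Proc.\ 14th LICS}, 1999.

\bibitem{KL80}
S.~Kamin and J.-J.~L\'evy.
Two generalizations of the recursive path ordering.
Unpublished manuscript, University of Illinois, 1980.

\bibitem{OKYS15}
T.~Omae, K.~Kusakari, A.~Yamada, and T.~Sakabe.
An abstraction of the weighted path order for proving termination of term rewrite
systems (in Japanese).
\emph{RIMS K\^oky\^uroku}, 1941, 2015.

\bibitem{SH23}
T.~Saito and N.~Hirokawa.
Weighted path orders are semantic path orders.
In \emph{Proc.\ 14th FroCoS}, 2023.

\bibitem{SH26a}
T.~Saito and N.~Hirokawa.
Unifying semantic path order and weighted path order.
arXiv:2605.29393, 2026.

\bibitem{SH26b}
T.~Saito and N.~Hirokawa.
Lexicographic combination of reduction pairs (extended version).
arXiv:2608.19683, 2026.

\bibitem{SH26c}
T.~Saito and N.~Hirokawa.
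Semantic path orders are generalized weighted path orders.
arXiv:2610.39536, 2026.

\bibitem{YKS15}
A.~Yamada, K.~Kusakari, and T.~Sakabe.
A unified ordering for termination proving.
\emph{Science of Computer Programming}, 111:110--134, 2015.

\end{thebibliography}

\end{document}
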